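# CONVEX COMPOSITE FUNCTIONS THAT ARE NOWHERE PRIMAL LOWER-NICE DESPITE A MONOTONE PROXIMAL SUBDIFFERENTIAL, IN SPACES THAT ARE NOT 2-SMOOTHABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combari, Elhilali Alaoui, Levy, Poliquin and Thibault proved that a qualified composition of a lower semicontinuous convex function with a $C^{1,1}$ mapping is primal lower-nice in any Banach space. They left open whether hypomonotonicity of the truncated proximal subdifferential characterizes primal lower-nice functions, and whether the proximal and Clarke subgradients of such functions agree. Let $X$ be a Banach space that is not 2-smoothable, and let $\omega$ be a concave modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. We construct on $X$ a qualified composition of a polyhedral function on $\mathbb R^2$ with a $C^{1,\omega}$ mapping that is primal lower-nice at no point. Yet its proximal subdifferential is monotone, at most single-valued, and nonempty on a dense subset of the domain. A second such composition is primal lower-nice but has different proximal and Clarke subdifferentials throughout its domain. We deduce that each question has a positive answer exactly in the 2-smoothable spaces. These are also exactly the spaces in which all primal lower-nice functions, defined through proximal subgradients, are locally integrable.

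## INTRODUCTION

Primal lower-nice functions were introduced by Poliquin [10] as a class of nonconvex functions that can be recovered from their subgradients. In the Banach space setting of Combari, Elhilali Alaoui, Levy, Poliquin and Thibault [2], the defining requirement on a lower semicontinuous function $g$ is that, locally,

$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-c(1+\|x^*\|)\|x'-x\|^2 \tag{1}$$

for every proximal subgradient $x^*\in\partial_pg(x)$. Proximal subgradients must also exist densely in the domain. Adding two instances of (1) gives, with another constant,

$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-c(1+\|x_1^*\|+\|x_2^*\|)\|x_1-x_2\|^2 \tag{2}$$

for $x_i^*\in\partial_pg(x_i)$. In Hilbert spaces (1) and (2) are equivalent, and they force the usual subdifferentials to coincide [7]. They also imply integrability [13].

The main theorem of [2] gives (1), and the coincidence of the subdifferentials, in every Banach space for functions $g=f\circ F$. Here $f$ is convex, $\nabla F$ is Lipschitz, and Robinson's qualification condition holds. Two questions are left open there. Does (2) imply (1) in a general Banach space? Does (1) imply that the proximal and Clarke subdifferentials agree?

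Positive answers are known when the inequalities are imposed on a larger subdifferential suited to the space; see Ivanov and Zlateva [4], [5], Kecis and Thibault [6], and [12, Chapter 11]. For the Clarke version of (1), Ivanov, Konstantinov and Zlateva [3] proved a determination theorem in all Banach spaces. These results do not decide the questions as they were posed, for $\partial_p$.

We show that both answers are negative in every space that is not 2-smoothable, for instance in every nonreflexive space and in $\ell_p$ for $1<p<2$. The counterexamples miss the hypotheses of [2] by an arbitrarily small margin. They are qualified compositions in which $f$ is polyhedral on $\mathbb R^2$ and $\nabla F$ admits any prescribed concave modulus of continuity $\omega$ weaker than the Lipschitz one.

In the main example (Theorem 2.5), inequality (2) holds globally with $c=0$, while (1) fails near every point of the domain. The example can even be made to violate (1) with the square replaced by any prescribed remainder that is $o(r\omega(r))$. Together with the positive result in 2-smoothable spaces, this determines exactly where the Hilbert space theory survives (Corollary 2.7).

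The closest earlier work on the geometric side is that of Wang [14, Theorem 1.6]. It shows that a space that is not 2-smoothable carries a Lipschitz concave function with no proximal subgradient. The epigraph of that function has no nonzero proximal normal, and nonsmooth counterexamples to the two questions can be derived from it. To obtain convex composite counterexamples we need two further constructions. The first gives a hypersurface of class $C^{1,\omega}$ with no nonzero proximal normal on either side. The second gives a function on that hypersurface whose only possible proximal subgradients form a monotone field that violates (1) near every point. Our proofs do not use [14].

## 1. PRELIMINARIES

All spaces are real Banach spaces, and $\mathbb B_X$ is the closed unit ball of $X$. We write $\iota_S$ for the function equal to $0$ on $S$ and $+\infty$ elsewhere, and put
$$\Delta_h^2u(x)=u(x+h)+u(x-h)-2u(x).$$
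A space is *2-smoothable* if it has an equivalent norm whose modulus of smoothness is of power type 2. This means that, for some $K$, one has $\|x+h\|+\|x-h\|\le2+K\|h\|^2$ whenever $\|x\|=1$. Such spaces are reflexive.

Let $g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. For $x\in\operatorname{dom}g$, the set $\partial_pg(x)$ consists of those $x^*$ for which, with some $C$,
$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-C\|x'-x\|^2$$
for all $x'$ near $x$. The Fréchet and Clarke subdifferentials satisfy $\partial_pg\subset\partial_Fg\subset\partial_Cg$. All three are empty outside $\operatorname{dom}g$.

Let $\bar x\in\operatorname{dom}g$, and suppose that $\operatorname{dom}\partial_pg$ is dense in $\operatorname{dom}g$ near $\bar x$. As in [2], $g$ is *primal lower-nice* at $\bar x$ if, for some $c$, (1) holds for all $x,x'$ near $\bar x$ and $x^*\in\partial_pg(x)$. It is *primal lower-nice at $\bar x$ with respect to $\partial_p$* if, for some $c$, (2) holds for all $x_i$ near $\bar x$ and $x_i^*\in\partial_pg(x_i)$. In [2] these conditions are written with a parameter $t\ge T$ and a bound $\|x^*\|\le ct$. Taking the least admissible $t$ shows that the formulations are equivalent. Neither notion changes under equivalent renorming.

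We call $g$ *integrable near $\bar x$ for* a subdifferential $\partial$ if every lower semicontinuous $\tilde g$ with $\partial\tilde g=\partial g$ near $\bar x$ equals $g$ plus a constant on some neighborhood of $\bar x$.

We shall use the following known results.

**1.1. Theorem ([2, Lemma 2.3 and Theorem 2.4]).** *Let $F:X\to Y$ be of class $C^1$, and let $f$ be convex, lower semicontinuous and finite at $F(\bar x)$. Assume that*
$$\mathbb R_+(\operatorname{dom}f-F(\bar x))-\nabla F(\bar x)(X)=Y. \tag{R}$$
*Then $\partial_C(f\circ F)(x)=\nabla F(x)^*\partial f(F(x))$ for $x$ near $\bar x$. If $\nabla F$ is also Lipschitz near $\bar x$, then $f\circ F$ is primal lower-nice at $\bar x$, and its proximal and Clarke subdifferentials at $\bar x$ agree.*

**1.2. Theorem ([3, Theorem 2]).** *Let $g$ and $\tilde g$ be proper and lower semicontinuous on a Banach space, and let $\bar x\in\operatorname{dom}g$. Suppose that, near $\bar x$, both satisfy (1) for all their Clarke subgradients, and $\partial_Cg=\partial_C\tilde g$. Then they differ by a constant near $\bar x$.*

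**1.3. Theorem.** *Let $X$ be reflexive and $g$ lower semicontinuous.*

(a) (Stegall [11].) *Suppose $g$ is bounded below and somewhere finite on a closed ball. Then $g+e^*$ attains its minimum on that ball for functionals $e^*$ of arbitrarily small norm.*

(b) ([8, Theorems 2.34, 2.38 and 3.57].) *For $x\in\operatorname{dom}g$, the set $\partial_Cg(x)$ is the closed convex hull of $\partial_Lg(x)+\partial^\infty g(x)$. These two sets consist of the weak limits of sequences $x_n^*$ and $t_nx_n^*$, respectively, where $x_n^*\in\partial_Fg(x_n)$, $x_n\to x$, $g(x_n)\to g(x)$ and $t_n\downarrow0$.*

The positive half of our characterization follows by variational arguments of the kind used in [5], [6] and [7]. We include a proof for completeness.

**1.4. Proposition.** *Let $X$ be 2-smoothable, $g$ lower semicontinuous and $\bar x\in X$. If $\partial_pg$ satisfies (2) near $\bar x$, then near $\bar x$ inequality (1) holds and $\partial_pg=\partial_Cg$.*

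*Proof.* Give $X$ a norm as in the definition of 2-smoothability. If $y\ne0$ and $j$ is a norm-one functional with $\langle j,y\rangle=\|y\|$, then
$$\|y+h\|\le\|y\|+\langle j,h\rangle+K\|h\|^2/\|y\|.$$
This yields the following rule. Let $\theta$ be nondecreasing on $[0,\infty)$, with Lipschitz derivative and $\theta'(0)=0$. If $g+\theta(\|\cdot-x\|)+e^*$ has a finite local minimum at $y$, then
$$-\theta'(\|y-x\|)j-e^*\in\partial_pg(y),$$
where $j$ is a norm-one functional with $\langle j,y-x\rangle=\|y-x\|$.

Let $x^*\in\partial_Fg(x)$ and $\varepsilon>0$. Choose $0<r\le\varepsilon$ so that $g(y)-g(x)-\langle x^*,y-x\rangle\ge-\varepsilon\|y-x\|$ on $x+r\mathbb B_X$. For some $\|e^*\|\le\varepsilon/2$, the function
$$g-x^*+(2\varepsilon/r)\|\cdot-x\|^2+e^*$$
attains its minimum on this ball, necessarily at an interior point. At that point $g$ has a proximal subgradient within $5\varepsilon$ of $x^*$. Thus the graph of $\partial_Fg$ lies in the norm closure of the graph of $\partial_pg$. Hence (2) holds for $\partial_Fg$, with some $c>0$, on a ball $\bar x+2\rho\mathbb B_X$. We may assume that $c\rho\le1/2$ and that $g$ is bounded below on this ball.

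Now let $\|x-\bar x\|\le\rho$ and $x^*\in\partial_Fg(x)$, and put $a=c(1+2\|x^*\|)$. After a translation and the subtraction of an affine function, we have $x=0$, $x^*=0$, $g(0)=0$ and
$$\langle y^*,y\rangle\ge-(a+c\|y^*\|)\|y\|^2\qquad(\|y\|\le\rho,\ y^*\in\partial_pg(y)).$$
Let $\theta(r)=2ar^2+L\max\{r-\rho/2,0\}^2$, with $L$ so large that $G=g+\theta(\|\cdot\|)$ is at least $1$ on the sphere of radius $\rho$. For $\varepsilon<1/\rho$, choose $\|e^*\|\le\varepsilon$ and a minimizer $y_\varepsilon$ of $G+e^*$ on $\rho\mathbb B_X$. Then $r=\|y_\varepsilon\|<\rho$. If $r>0$, the rule above gives
$$\theta'(r)\le\varepsilon+ar+cr(\theta'(r)+\varepsilon),$$
so $4ar\le\theta'(r)\le3\varepsilon+2ar$. Therefore $y_\varepsilon\to0$ as $\varepsilon\to0$, and lower semicontinuity gives $G\ge0$ on $\rho\mathbb B_X$. In particular $g(y)\ge-2a\|y\|^2$ for $\|y\|\le\rho/2$. This proves (1) near $\bar x$ for all Fréchet subgradients of the original function.

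Finally, fix $x\in\operatorname{dom}g$ near $\bar x$. Weakly convergent sequences are bounded, so passing to the limit in (1) gives $\partial_Lg(x)\subset\partial_pg(x)$. Multiplying (1) by $t_n$ before passing to the limit shows that each $y^*\in\partial^\infty g(x)$ satisfies $\langle y^*,x'-x\rangle\le C\|x'-x\|^2$ for some $C$ and all $x'\in\operatorname{dom}g$ near $x$. Thus
$$\partial_Lg(x)+\partial^\infty g(x)\subset\partial_pg(x).$$
The last set is convex, and it is closed by (1). Theorem 1.3(b) completes the proof. $\square$

The next observation explains why the outer function in our composite examples has to take the value $+\infty$.

**1.5. Proposition.** *Let $X$ and $Y$ be arbitrary Banach spaces. Let $g=f\circ F$, where $F$ is of class $C^1$ and the lower semicontinuous convex function $f$ is finite and continuous at $F(\bar x)$. If $g$ is primal lower-nice at $\bar x$ with respect to $\partial_p$, then it is primal lower-nice at $\bar x$, and $\partial_pg=\partial_Cg$ near $\bar x$.*

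*Proof.* All subgradients involved are locally bounded. Take $x,x'$ near $\bar x$ and put $v=x'-x$. By Theorem 1.1, any $x^*\in\partial_Cg(x)$ has the form $\nabla F(x)^*y^*$ with $y^*\in\partial f(F(x))$.

By density there are points $x_n=x+t_nv_n$, with $t_n\downarrow0$ and $v_n\to v$, that carry proximal subgradients $x_n^*=\nabla F(x_n)^*y_n^*$, where $y_n^*\in\partial f(F(x_n))$. Dividing $\langle y_n^*-y^*,F(x_n)-F(x)\rangle\ge0$ by $t_n$ gives
$$\liminf\langle x_n^*,v\rangle\ge\langle x^*,v\rangle.$$
Argue in the same way at $x'$ in the direction $-v$, and apply (2) to the two sequences. This gives $\langle x'^*-x^*,v\rangle\ge-C\|v\|^2$ for all $x'^*\in\partial_Cg(x')$, with $C$ independent of the points. Lebourg's mean value theorem [1, Theorem 2.3.7] now gives (1) for every Clarke subgradient. $\square$

## 2. MAIN RESULT

Throughout this section $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with
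$$\omega(0)=0,\qquad\omega(1)=1,\qquad\lim_{r\downarrow0}\omega(r)/r=\infty.$$
The condition $\omega(1)=1$ is only a normalization. Note that $\omega(r)/r$ is nonincreasing and that $r\le\omega(r)$ on $[0,1]$.

A $C^1$ mapping $u$ is of class $C^{1,\omega}$ if
$$[u]:=\sup_{0<\|x-x'\|\le1}\frac{\|\nabla u(x)-\nabla u(x')\|}{\omega(\|x-x'\|)}<\infty.$$
For real-valued functions we use the two complete norms
$$\|u\|_\omega=|u(0)|+\|\nabla u(0)\|+[u],\qquad |||u|||=\|u\|_\infty+\|\nabla u\|_\infty+[u].$$
They satisfy $\|u\|_\omega\le|||u|||$ and $|||uv|||\le2\,|||u|||\,|||v|||$.

Let $\mathcal C(Z)$ be the algebra of $C^2$ functions on a space $Z$ that are bounded, have bounded first and second derivatives, and are invariant under translation by some closed subspace of finite codimension.

The first two lemmas produce the functions that will remove the proximal normals.

**2.1. Lemma.** *Let $V$ be an even, convex, 1-Lipschitz function on a Banach space $N$. Suppose that $V\ge\|\cdot\|$ and that $\Delta_h^2V(x)\le C\|h\|^2$ for all $x,h$. Then $N$ is 2-smoothable.*

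*Proof.* Put $a=V(0)+1$. The gauge $|\cdot|$ of $\{V\le a\}$ is a norm with $\|y\|/a\le|y|\le\|y\|$, and $V=a$ on its unit sphere. Convexity of $V$ on the segment $[0,y]$ gives $|y|\le1+V(y)-a$ when $|y|>1$.

Let $|x|=1$ and $\xi\in\partial V(x)$. Then $\|\xi\|\le1$, $\langle\xi,x\rangle\ge1$, and $V(x+h)\le a+\langle\xi,h\rangle+C\|h\|^2$. Hence $|x+k|\le1+C\|k\|^2$ for $k\in\ker\xi$.

If $\|h\|\le1/2$, write $h=\tau x+k$ with $k\in\ker\xi$. Then $|\tau|\le\|h\|$, $\|k\|\le(1+a)\|h\|$, and
$$|x\pm h|=(1\pm\tau)\Big|x\pm\frac{k}{1\pm\tau}\Big|\le1\pm\tau+2C\|k\|^2.$$
So $|x+h|+|x-h|-2\le4C(1+a)^2\|h\|^2$. If $\|h\|>1/2$, the left side is at most $2\|h\|\le4\|h\|^2$. $\square$

The next proof starts from a supremum over dyadic martingales, an idea that comes from Pisier's renorming theorem [9]. We add a small charge for each step of the martingale. This produces a large second difference at every point of a given ball, with a margin that survives smoothing.

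**2.2. Lemma.** *Suppose $N$ is not 2-smoothable, and let $C,L\ge1$ and $\varepsilon>0$. There are $\delta>0$ and $u\in\mathcal C(N)$ with $|||u|||\le\varepsilon$ such that, for each $x\in L\mathbb B_N$, some $h$ with $0<\|h\|\le\varepsilon$ satisfies*
$$\Delta_h^2u(x)\ge C\|h\|^2+\delta.$$

*Proof.* Fix a smooth function $\chi$ on $\mathbb R$ with $\chi(t)=t$ for $|t|\le\varepsilon/8$, $|\chi|\le\varepsilon/4$, $|\chi'|\le1$ and $\chi''$ bounded. Choose $0<\alpha\le1$ so small that
$$\alpha(L+1)\le\frac\varepsilon8,\qquad\alpha^2\|\chi''\|_\infty\le\frac\varepsilon4,\qquad\sup_{0<r\le1}\frac{\min\{2\alpha,10Cr\}}{\omega(r)}\le\frac\varepsilon4. \tag{3}$$
The last condition can be met because $r/\omega(r)\to0$.

*Step 1: a convex function.* We consider triples $(\nu,a,b)$, where $\nu$ is a finitely supported probability measure on $N$ and $a,b\ge0$. Let $\mathcal T$ be the smallest family of such triples with the following two properties. It contains the Dirac mass at $0$, with $a=b=0$. Whenever it contains $(\nu_\pm,a_\pm,b_\pm)$, it contains, for each $h\in N$,
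$$\Big(\frac{\nu_+^{h}+\nu_-^{-h}}2,\ \|h\|^2+\frac{a_++a_-}2,\ 1+\frac{b_++b_-}2\Big),$$
where $\nu^h$ is the translate of $\nu$ by $h$.

For a seminorm $p\le\alpha\|\cdot\|$ and $\sigma\ge0$, put
$$v_{p,\sigma}(x)=\sup_{(\nu,a,b)\in\mathcal T}\Big\{\int p(x+y)\,d\nu(y)-Ca-C\sigma^2b\Big\}.$$
If $v=v_{p,\sigma}$ is finite at $0$, then it is convex, even, $\alpha$-Lipschitz and invariant under translation by $\ker p$. In that case the definition of $\mathcal T$ gives
$$v(x)=\max\Big\{p(x),\ \sup_h\Big[\frac{v(x+h)+v(x-h)}2-C\|h\|^2-C\sigma^2\Big]\Big\}. \tag{4}$$
In particular,
$$0\le\Delta_h^2v(x)\le2C(\|h\|^2+\sigma^2). \tag{5}$$

If $v_{\alpha\|\cdot\|,0}(0)$ were finite, Lemma 2.1 would apply to $v_{\alpha\|\cdot\|,0}/\alpha$, contrary to the hypothesis on $N$. Hence some triple in $\mathcal T$ satisfies
$$\alpha\int\|y\|\,d\nu-Ca>2\alpha L.$$
Choose norm-one functionals $\ell_1,\dots,\ell_m$ that norm the points in the support of this $\nu$, and put $p=\alpha\max_i|\ell_i|$. For every sufficiently small $\sigma>0$, the function $v=v_{p,\sigma}$ satisfies $v(0)>2\alpha L$.

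This function is finite. Indeed, induction over $\mathcal T$ gives $\int\ell_i\,d\nu=0$ and $\int\ell_i^2\,d\nu\le a$ for every triple, so that $\int p\,d\nu\le\alpha\sqrt{ma}$.

For $\|x\|\le L$ we have $v(x)>\alpha L\ge p(x)$. By (4) there is then an $h$ with
$$\Delta_h^2v(x)\ge2C\|h\|^2+C\sigma^2. \tag{6}$$
The left side is at most $2\alpha\|h\|$, so $0<\|h\|\le\alpha$.

*Step 2: smoothing.* Let $\Pi$ be a projection with kernel $\ker p$ onto a finite-dimensional subspace $E$. Let $\gamma$ be a smooth even probability density on $E$ supported in $\mathbb B_E$. These choices do not depend on $\sigma$. Put $\rho=\sigma/8$ and
$$w(x)=\int_Ev(x-\rho y)\gamma(y)\,dy.$$
The function $w=w\circ\Pi$ is smooth, convex and $\alpha$-Lipschitz, and it satisfies (5).

For $\|y\|\le1$, convexity and (5) give $\Delta^2_{\rho y}v\le\frac18\Delta^2_{\sigma y}v\le C\sigma^2/2$. Since $\gamma$ is even, it follows that $0\le w-v\le C\sigma^2/4$. For the pairs $x,h$ in (6) we therefore have
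$$\Delta_h^2w(x)\ge2C\|h\|^2+C\sigma^2/2. \tag{7}$$

We estimate the oscillation of $\nabla w$ separately above and below the scale $\sigma$. By (5), each $\xi\in\partial v(x)$ satisfies
$$0\le v(x+k)-v(x)-\langle\xi,k\rangle\le2C(\|k\|^2+\sigma^2), \tag{8}$$
and the same holds for $w$.

If $\|x'-x\|=\|k\|=r\ge\sigma$, then convexity and (8) give
$$\langle\nabla w(x')-\nabla w(x),k\rangle\le w(x'+k)-w(x)-\langle\nabla w(x),x'+k-x\rangle\le10Cr^2.$$
Thus $\|\nabla w(x')-\nabla w(x)\|\le\min\{2\alpha,10Cr\}$ in this range.

For smaller distances we use the formula
$$\nabla^2w(x)(k,k)=\rho^{-2}\int_E\big[v(x-\rho y)-v(x)+\rho\langle\xi,y\rangle\big]\,\nabla^2\gamma(y)(\Pi k,\Pi k)\,dy.$$
It holds because $\nabla^2\gamma$ has zero integral against affine functions. By (8) the bracket lies in $[0,130C\rho^2]$. Hence $\|\nabla^2w\|_\infty\le K$, where $K$ depends on $C$, $\Pi$ and $\gamma$, but **not on $\sigma$**.

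Now fix $\sigma$ so small that also $K\sigma/\omega(\sigma)\le\varepsilon/4$. The two estimates and (3) give $[w]\le\varepsilon/4$.

*Step 3: truncation.* Put $u=\chi\circ(w-w(0))$. Then $u\in\mathcal C(N)$, and
$$\|u\|_\infty\le\varepsilon/4,\qquad\|\nabla u\|_\infty\le\alpha\le\varepsilon/4,\qquad[u]\le[w]+\alpha^2\|\chi''\|_\infty\le\varepsilon/2.$$
On $(L+1)\mathbb B_N$ we have $u=w-w(0)$. So (7) proves the lemma, with $\delta=C\sigma^2/2$. $\square$

For a $C^1$ function $u$ on a space $Z$, write
$$R_u(z,z')=u(z')-u(z)-\langle\nabla u(z),z'-z\rangle.$$
To a triple of functions, the first two of class $C^1$, we attach the *defect*
$$D[\Phi,\Psi,M](z,z')=R_\Psi(z,z')-M(z)R_\Phi(z,z').$$
In the example, the graph of $\Phi$ will be the domain of $g$, the function $\Psi$ will give the values of $g$, and $M$ will be a Lagrange multiplier. The defect will be the error in the subgradient inequality.

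The next lemma is a localized form of the classical fact that a rotation of the plane through a right angle is monotone but not cyclically monotone.

**2.3. Lemma.** *There are smooth functions $\varphi_0,\psi_0,m_0$ on $\mathbb R$, with $\varphi_0$, $\psi_0''$ and $m_0$ supported in $[-3,3]$, and a constant $B$, such that $d=D[\varphi_0,\psi_0,m_0]$ satisfies*
$$d(s,s')+d(s',s)\ge0,\qquad d(-1,1)=-1,\qquad|d(s,s')|\le B|s-s'|.$$
*Moreover, $d(s,s')=0$ if the interval between $s$ and $s'$ misses $[-3,3]$.*

*Proof.* Take $\varphi_0$ supported in $[-1,1]$ with integral $1/2$. Take $m_0$ supported in $[-3,3]$ with $m_0(s)=s$ on $[-2,2]$. Let $\beta\ge0$ be smooth and supported in $[-2,-1]\cup[1,2]$, with integral at least $2\|m_0\|_\infty\int|\varphi_0''|$ over each of these two intervals. Choose $\psi_0$ with $\psi_0''=m_0\varphi_0''+\beta$.

The constant $B$ exists because $\varphi_0'$, $\psi_0'$ and $m_0$ are bounded. Taylor's formula gives
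$$d(s,s')=\int_s^{s'}\big(\psi_0''(\tau)-m_0(s)\varphi_0''(\tau)\big)(s'-\tau)\,d\tau.$$
This proves the last assertion, and it shows that
$$d(-1,1)=\int_{-1}^1(1-\tau^2)\varphi_0''(\tau)\,d\tau=-1.$$

For $s<s'$, let $l$ be the affine function that agrees with $m_0$ at $s$ and $s'$. Then
$$d(s,s')+d(s',s)=(s'-s)\int_s^{s'}\big(\beta+(m_0-l)\varphi_0''\big)\,d\tau.$$
If $[s,s']$ lies in $[-2,2]$ or misses $(-1,1)$, the integrand equals $\beta$. Otherwise $[s,s']$ contains $[-2,-1]$ or $[1,2]$, and the integral is nonnegative by the choice of $\beta$. $\square$

The defect is not additive in the triple. The following lemma lets us combine triples at the cost of a small error that is never negative. The sign of the error is what preserves monotonicity.

**2.4. Lemma.** *Let $\Phi,M\in\mathcal C(Z)$, let $\Psi$ be of class $C^{1,\omega}$, and let $\varepsilon>0$. There is $\varepsilon'\in(0,\varepsilon]$ with the following property. Suppose that $\varphi,m\in\mathcal C(Z)$ and $\psi\in C^{1,\omega}$ satisfy*
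$$|||\varphi|||\le\varepsilon',\qquad\|\psi\|_\omega\le\varepsilon',\qquad\|m\|_\infty\le\varepsilon'.$$
*Then there are $\tilde\Psi\in C^{1,\omega}$ and $\tilde M\in\mathcal C(Z)$ with $\|\tilde\Psi-\Psi\|_\omega\le\varepsilon$ and $\|\tilde M-M\|_\infty\le\varepsilon$ such that, at every pair $(z,z')$,*
$$0\le D[\Phi+\varphi,\tilde\Psi,\tilde M]-D[\Phi,\Psi,M]-D[\varphi,\psi,m]\le\varepsilon\|z'-z\|^2. \tag{9}$$

*Proof.* Write $\Delta u=u(z')-u(z)$. Since $\Phi$ and $M$ factor through a finite-rank projection, there is a continuous quadratic form $q\ge0$ such that $|R_\Phi|$, $|R_M|$ and $(\Delta M)^2$ are all at most $Q:=q(z'-z)$. Choose $\tau>0$ with $2\tau q\le\varepsilon\|\cdot\|^2$ and $\|\tau q\|_\omega\le\varepsilon/2$. Define
$$\tilde\Psi=\Psi+\psi+M\varphi+\varphi^2/\tau+\tau q,\qquad\tilde M=M+m+2\varphi/\tau.$$
The two norm estimates hold once $\varepsilon'$ is small.

We have $R_q=Q$ and $R_{uv}=u(z)R_v+v(z)R_u+\Delta u\,\Delta v$. The middle expression in (9) therefore equals
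$$\tau Q+\Big[\Delta M\,\Delta\varphi+\frac{(\Delta\varphi)^2}\tau\Big]+\Big[\varphi(z)R_M-\Big(m(z)+\frac{2\varphi(z)}\tau\Big)R_\Phi\Big].$$
Since $|\Delta M\,\Delta\varphi|\le\tau Q/4+(\Delta\varphi)^2/\tau$, the first bracket lies between $-\tau Q/4$ and $\tau Q/4+2(\Delta\varphi)^2/\tau$. For small $\varepsilon'$, the second has absolute value at most $\tau Q/4$. The sum is thus nonnegative and at most
$$\big(3\varepsilon/4+2\varepsilon'^2/\tau\big)\|z'-z\|^2.$$
This gives (9) for small $\varepsilon'$. $\square$

**2.5. Theorem.** *Let $X$ be a Banach space that is not 2-smoothable. Let $\eta$ be a function on $(0,\infty)$ with $\eta(r)\ge r$ and $\eta(r)/\omega(r)\to0$ as $r\downarrow0$. Define $f$ on $\mathbb R^2$ by*
$$f(y_1,y_2)=y_1+\iota_{\{0\}}(y_2).$$
*There is a mapping $F=(F_1,F_2):X\to\mathbb R^2$ of class $C^{1,\omega}$ such that $g=f\circ F$ has nonempty domain $S$, condition (R) holds at every point of $S$, and the following are true.*

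(a) *There is a continuous mapping $T:S\to X^*$ such that $\partial_pg(x)\subset\{T(x)\}$ for all $x\in S$, with equality on a dense subset of $S$, and*
$$\langle T(x')-T(x),x'-x\rangle\ge0\qquad(x,x'\in S).$$

(b) *For each $\bar x\in S$ there are points $x_n\ne x_n'$ of $S$, both tending to $\bar x$, such that $T(x_n)\in\partial_pg(x_n)$ and*
$$\frac{g(x_n')-g(x_n)-\langle T(x_n),x_n'-x_n\rangle}{\|x_n'-x_n\|\,\eta(\|x_n'-x_n\|)}\longrightarrow-\infty.$$

(c) *For every lower semicontinuous $\theta:\mathbb R\to\mathbb R\cup\{+\infty\}$ and every $x\in X$, one has $\partial_p(\theta\circ F_2)(x)\subset\{0\}$.*

*In particular, $g$ is primal lower-nice with respect to $\partial_p$ at every point of $S$, and primal lower-nice at none.*

*Proof.* Write $X=Z\oplus\mathbb Re$ with $Z$ closed and $\|e\|=1$. Choose $e_1\in Z$ and $s\in Z^*$ with $\|e_1\|=\|s\|=s(e_1)=1$. Put $N=\ker s$ and $Pz=z-s(z)e_1$. Since $X$ is isomorphic to $N\times\mathbb R^2$, the space $N$ is not 2-smoothable. Since $\|P\|\le2$, we have $|||u\circ P|||\le4|||u|||$ for functions $u$ on $N$.

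*Step 1: the construction.* Starting from $\Phi_0=\Psi_0=M_0=0$, we construct triples $(\Phi_n,\Psi_n,M_n)$ on $Z$ and numbers $\delta_n>0$. At stage $n\ge1$ put
$$\varepsilon_n=2^{-n}\min\{1,\delta_1/4,\dots,\delta_{n-1}/4\}.$$
This choice ensures that
$$\sum_{j>n}\varepsilon_j\le\delta_n/4. \tag{10}$$
Let $\varepsilon_n'$ be given by Lemma 2.4 for $(\Phi_{n-1},\Psi_{n-1},M_{n-1})$ and $\varepsilon_n$. We choose below a triple $(\varphi_n,\psi_n,m_n)$ that satisfies the bounds of that lemma with $\varepsilon_n'$, and we denote its defect by $D_n$. The lemma then supplies $\Phi_n=\Phi_{n-1}+\varphi_n$, $\Psi_n$ and $M_n$.

For odd $n$, take $u_n$ and $\delta_n$ from Lemma 2.2 with
$$L=n,\qquad C=n+\|\nabla^2\Phi_{n-1}\|_\infty,\qquad\varepsilon=\varepsilon_n'/4.$$
Put $\varphi_n=(-1)^{(n-1)/2}u_n\circ P$ and $\psi_n=m_n=0$. Then $D_n=0$.

For even $n$ we use a sequence $(a_n)_{n\text{ even}}$, fixed in advance, that has every real number as a cluster point. For $b_n,r_n\in(0,1]$, write $\hat z=(s(z)-a_n)/r_n$ and put
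$$\varphi_n(z)=b_nr_n\omega(r_n)\varphi_0(\hat z),\qquad\psi_n(z)=b_n^2r_n\omega(r_n)\psi_0(\hat z)+c_n,\qquad m_n(z)=b_nm_0(\hat z),$$
where the constant $c_n$ makes $\psi_n(0)=0$. Set $\delta_n=b_n^2r_n\omega(r_n)/4$. Then
$$D_n(z,z')=4\delta_n\,d(\hat z,\hat z').$$

The inequality $\omega(r)\min\{1,t/r\}\le\omega(t)$ shows that $|||\varphi_n|||$, $\|\psi_n\|_\omega$ and $\|m_n\|_\infty$ are at most a constant times $b_n$, uniformly in $r_n$. We first choose $b_n$ so that these three quantities are at most $\varepsilon_n'$ and $2^{n+1}Bb_n^2\le\varepsilon_n$.

Each $|D_j|$ is bounded by a multiple of $\|z'-z\|^2$. Let $\Lambda_n$ satisfy $\sum_{j<n}|D_j|\le\Lambda_n\|z'-z\|^2$. We then choose $r_n$ so small that
$$3r_n<2^{-n-1},\qquad4(\Lambda_n+1)r_n^2\le\delta_n,\qquad\eta(t)\le\frac{b_n^2}n\,\omega(t)\quad(0<t\le6r_n). \tag{11}$$
The middle condition can be met because $\omega(r)/r\to\infty$.

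By Lemma 2.3,
$$|D_n(z,z')|\le2^{-n-1}\varepsilon_n|s(z')-s(z)|. \tag{12}$$
If $|s(z)-a_n|\ge2^{-n}$, then $D_n(z,z')$ vanishes unless $|s(z')-s(z)|\ge2^{-n-1}$. Consequently
$$|D_n(z,z')|\le\varepsilon_n\|z'-z\|^2\quad\text{whenever }|s(z)-a_n|\ge2^{-n}. \tag{13}$$

The sequences $\Phi_n$, $\Psi_n$ and $M_n$ converge in the norms $|||\cdot|||$, $\|\cdot\|_\omega$ and $\|\cdot\|_\infty$, respectively. Call their limits $\Phi,\Psi,M$. Then $|||\Phi|||\le1$, $\Psi$ is of class $C^{1,\omega}$, and $M$ is continuous. Summing (9), we find that $D=D[\Phi,\Psi,M]$ satisfies
$$0\le D(z,z')-\sum_{n\text{ even}}D_n(z,z')\le\|z'-z\|^2. \tag{14}$$
The series converges absolutely by (12).

*Step 2: the composite function.* Define
$$F(z+te)=(\Psi(z),\,t-\Phi(z)).$$
This mapping is of class $C^{1,\omega}$. The set $S$ consists of the points $x=z+\Phi(z)e$, and $g(x)=\Psi(z)$ there. For such points $x,x'$ we have $\|x'-x\|\le2\|z'-z\|$, while $\|z'-z\|$ is at most a constant times $\|x'-x\|$. Condition (R) holds on $S$ because $\operatorname{dom}f=\mathbb R\times\{0\}$ and $\nabla F(x)e=(0,1)$.

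For $x=z+\Phi(z)e$, define $T(x)$ by
$$\langle T(x),h+te\rangle=\langle\nabla\Psi(z)-M(z)\nabla\Phi(z),h\rangle+M(z)t\qquad(h\in Z,\ t\in\mathbb R).$$
Then $T$ is continuous, and
$$g(x')-g(x)-\langle T(x),x'-x\rangle=D(z,z')\qquad(x,x'\in S). \tag{15}$$
By (14) and Lemma 2.3,
$$\langle T(x')-T(x),x'-x\rangle=D(z,z')+D(z',z)\ge0.$$

*Step 3: uniqueness of proximal subgradients.* Fix $z\in Z$ and an odd $n\ge\|Pz\|$. Let $h\in N$ be given by Lemma 2.2 for $u_n$ at $Pz$, so that $0<\|h\|\le2^{-n}$. The earlier terms satisfy
$$|\Delta_h^2\Phi_{n-1}(z)|\le\|\nabla^2\Phi_{n-1}\|_\infty\|h\|^2.$$
By (10), the later terms satisfy $|\Delta_h^2(\Phi-\Phi_n)(z)|\le\delta_n$. Hence $(-1)^{(n-1)/2}\Delta_h^2\Phi(z)\ge n\|h\|^2$. It follows that, for every $z\in Z$,
$$\liminf_{N\ni h\to0}\frac{\Delta_h^2\Phi(z)}{\|h\|^2}=-\infty,\qquad\limsup_{N\ni h\to0}\frac{\Delta_h^2\Phi(z)}{\|h\|^2}=+\infty. \tag{16}$$

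Suppose now that $y^*\in X^*$ satisfies
$$\big\langle y^*,h+(\Phi(z+h)-\Phi(z))e\big\rangle\le\kappa(h)\quad\text{for small }h\in Z, \tag{17}$$
where $\kappa(h)=o(\|h\|)$ on $Z$ and $\kappa(h)=O(\|h\|^2)$ on $N$. We claim that $y^*=0$. Adding (17) for $h$ and $-h$ gives
$$\langle y^*,e\rangle\,\Delta_h^2\Phi(z)\le C\|h\|^2$$
for some $C$ and all small $h\in N$. By (16), $\langle y^*,e\rangle=0$. Then (17) reads $\langle y^*,h\rangle\le o(\|h\|)$ on $Z$, which proves the claim.

Let $x^*\in\partial_pg(x)$. By (15), $y^*=x^*-T(x)$ satisfies (17) with $\kappa(h)=D(z,z+h)+C\|h\|^2$ for some $C$. This is $o(\|h\|)$ because $\Phi$ and $\Psi$ are differentiable. It is $O(\|h\|^2)$ on $N$ by (12) and (14). Therefore $x^*=T(x)$.

Similarly, $\theta\circ F_2$ is constant on each translate $S+te$, and these translates cover $X$. Any proximal subgradient of $\theta\circ F_2$ thus satisfies (17) with $\kappa(h)=C\|h\|^2$. This proves (c).

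*Step 4: existence of proximal subgradients.* Let $A$ be the set of real numbers $a$ such that $|a-a_n|\ge2^{-n}$ for all but finitely many even $n$. By the Borel–Cantelli lemma its complement is null, so $A$ is dense.

Suppose $s(z)\in A$. By (13), (14) and the quadratic bounds on the finitely many exceptional terms, there is $C_z$ with $D(z,z')\ge-C_z\|z'-z\|^2$ for all $z'$. By (15), $T(x)\in\partial_pg(x)$. These points $x$ are dense in $S$, which completes the proof of (a).

*Step 5: failure of (1).* Let $\bar x=\bar z+\Phi(\bar z)e$, and let $n$ run through a sequence of even integers along which $a_n\to s(\bar z)$. Put
$$z_n^\pm=P\bar z+(a_n\pm r_n)e_1.$$
Then $D_n(z_n^-,z_n^+)=-4\delta_n$. At this pair, the terms with $j<n$ and the error in (14) together contribute at most $\delta_n$, by (11). The terms with $j>n$ contribute at most $\delta_n$, by (10) and (12). Hence
$$D(z_n^-,z_n^+)\le-2\delta_n.$$

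Since $D$ is continuous, there is $z_n$ within $r_n$ of $z_n^-$ such that $s(z_n)\in A$ and $D(z_n,z_n^+)\le-\delta_n$. Let $x_n$ and $x_n'$ be the points of $S$ over $z_n$ and $z_n^+$. Both tend to $\bar x$, and $T(x_n)\in\partial_pg(x_n)$ by Step 4. The distance $t_n=\|x_n'-x_n\|$ lies in $(0,6r_n]$, so (11) gives
$$t_n\eta(t_n)\le\frac{36}n\,b_n^2r_n\omega(r_n)=\frac{144}n\,\delta_n.$$
By (15), the quotient in (b) is at most $-n/144$. This proves (b).

Finally, (a) gives the density condition and (2). Since $T(x_n)$ is bounded and $\eta(r)\ge r$, (b) rules out (1) near every point of $S$. $\square$

The requirement $\eta=o(\omega)$ is natural here. With $\eta=\omega$ the quotient in (b) stays bounded, by (15), simply because $\Phi$ and $\Psi$ are of class $C^{1,\omega}$.

Part (c) of the theorem yields several further examples.

**2.6. Corollary.** *Let $X$ be a Banach space that is not 2-smoothable, and let $F$ and $S$ be as constructed in Theorem 2.5.*

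(a) *The function $\iota_S$ is the composition of the polyhedral function $\iota_{\mathbb R\times\{0\}}$ with $F$. At every $x\in S$ it satisfies (R) and is primal lower-nice, but*
$$\partial_p\iota_S(x)=\{0\}\ne\mathbb R\nabla F_2(x)=\partial_C\iota_S(x).$$

(b) *There are two functions with a common domain containing $S$, both primal lower-nice at every point of that domain, that have the same proximal subdifferential and the same Clarke subdifferential everywhere. They do not differ by a constant near any point of $S$.*

(c) *The zero function is not integrable for $\partial_p$ near any point of $S$.*

(d) *There is a real-valued Lipschitz function on $X$ that is primal lower-nice with respect to $\partial_p$ everywhere, but is not primal lower-nice at any point of $S$.*

*Proof.* Note that $F_2$ is Lipschitz and that $F_2(x+te)=F_2(x)+t$.

(a) Theorem 2.5(c) gives $\partial_p\iota_S(x)=\{0\}$ on $S$, so (1) holds trivially. Theorem 1.1 gives the Clarke subdifferential.

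(b) Let $Q=\{0\}\cup\{2^{-j}:j\ge1\}$, and put $g_1=\iota_Q\circ F_2$ and $g_2=g_1+F_2^2$. For $t,t'\in Q$ we have $|t^2-t'^2|\le3|t-t'|^2$. Hence
$$|g_i(x')-g_i(x)|\le C\|x'-x\|^2$$
on the common domain. Together with Theorem 2.5(c), this shows that $\partial_pg_i=\{0\}$ there and that (1) holds.

The rule for adding a $C^1$ function [1, Section 2.9] gives
$$\partial_Cg_2(x)=\partial_Cg_1(x)+2F_2(x)\nabla F_2(x).$$
The last term vanishes on $S$. At the other points of the domain, $g_1$ is locally the indicator of a level set of $F_2$. There $\partial_Cg_1(x)=\mathbb R\nabla F_2(x)$, which absorbs the last term. Thus $\partial_Cg_1=\partial_Cg_2$. However, $g_2-g_1$ equals $0$ at $\bar x\in S$ and $4^{-j}$ at $\bar x+2^{-j}e$.

(c) The function equal to $0$ on $S$ and $1$ elsewhere is lower semicontinuous and has a local minimum at every point. By Theorem 2.5(c), its proximal subdifferential is $\{0\}$ everywhere.

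(d) Let $Q\subset\mathbb R$ be compact and nowhere dense, with positive measure in every neighborhood of $0$. Let $\theta(t)$ be the measure of $Q\cap(-\infty,t]$. Then $g_3=\theta\circ F_2$ is Lipschitz, and it is locally constant on a dense open set. So $\partial_pg_3\subset\{0\}$, with equality on that set, and (2) holds.

If (1) held near $\bar x\in S$, density and continuity would give $|g_3(x')-g_3(x)|\le c\|x'-x\|^2$ near $\bar x$. Then $g_3$ would be constant near $\bar x$, whereas $g_3(\bar x+te)=\theta(t)$. $\square$

Part (b) shows in particular that, in Theorem 1.2, it is not enough to assume (1) for proximal subgradients only. We can now answer the two questions of [2] for every Banach space.

**2.7. Corollary.** *For a Banach space $X$ the following are equivalent. In (b)–(e), $g$ ranges over the lower semicontinuous functions on $X$ and $\bar x$ over $\operatorname{dom}g$.*

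(a) *$X$ is 2-smoothable.*

(b) *If $g$ is primal lower-nice at $\bar x$ with respect to $\partial_p$, then it is primal lower-nice at $\bar x$.*

(c) *If $g$ is primal lower-nice at $\bar x$, then $\partial_pg(\bar x)=\partial_Cg(\bar x)$.*

(d) *If $g$ is primal lower-nice at $\bar x$, then it is integrable near $\bar x$ for $\partial_p$.*

(e) *If $g$ is primal lower-nice at $\bar x$, then it is integrable near $\bar x$ for $\partial_C$.*

*For each fixed $\omega$ as above, the equivalence remains true when (b) and (c) are restricted to compositions $f\circ F$ satisfying (R), with $f$ polyhedral convex on $\mathbb R^2$ and $F$ of class $C^{1,\omega}$.*

*Proof.* If (a) fails, then (b) fails by Theorem 2.5 and (c) fails by Corollary 2.6(a). Both counterexamples lie in the restricted class. Statements (d) and (e) fail by Corollary 2.6(b).

Assume (a). Since (1) implies (2), Proposition 1.4 gives (b) and (c). Let $g$ be primal lower-nice at $\bar x$, so that $\partial_pg=\partial_Cg$ near $\bar x$. Suppose that $\tilde g$ is lower semicontinuous and that $\partial\tilde g=\partial g$ near $\bar x$, where $\partial$ is either $\partial_p$ or $\partial_C$. Then $\tilde g$ is proper, and $\partial_p\tilde g\subset\partial_pg$ near $\bar x$. Hence $\tilde g$ satisfies (2) there. By Proposition 1.4, near $\bar x$ both functions satisfy (1) for all their Clarke subgradients, and $\partial_C\tilde g=\partial_Cg$. Theorem 1.2 now gives (d) and (e). $\square$

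By Theorem 1.1, the restricted statements (b) and (c) hold in every Banach space when $\nabla F$ is Lipschitz. In a space that is not 2-smoothable, Corollary 2.7 shows that both fail for every concave modulus $\omega$ with $\omega(r)/r\to\infty$.
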